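\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\fm}{\mathbin{\Box\mkern-13mu\vee}}
\newcommand{\Plog}{\mathcal{P}_{\log}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}

\title{Max-convolutions for noncommutative polynomials and the free multiplicative law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To every nonzero noncommutative polynomial $P$ we attach a rational polytope, and through it an operation $P^\vee$ on probability measures on $[0,\infty)$ which integrate $\log^+$. For $P=x+y$ this is the free max-convolution. Let $x_1,\dots,x_d$ be bounded $*$-free variables which are $R$-diagonal or, more generally, satisfy a logarithmic non-concentration bound. We prove that $P^\vee$ gives the integrated logarithmic singular values of $P(x_1,\dots,x_d)$, and also its integrated logarithmic eigenvalue moduli, up to an additive error depending only on $P$ and that bound. It follows that the free multiplicative law of large numbers extends to all polynomials, for non-Dirac laws which integrate $\log^+$. The operations $P^\vee$ commute with the free max-convolution semigroup and satisfy a Gauss lemma. For homogeneous $P$ they map a Pareto law to a dilated Pareto law.
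\end{abstract}

\section{Introduction}

Let $\mathcal{P}_+$ be the set of probability measures on $[0,\infty)$, and let $\Plog$ consist of those which integrate $\log^+$. We write $D_c$ for dilation by $c$. Tucci \cite{T10} and Haagerup and M\"oller \cite{HM13} proved that $(\mu^{\boxtimes n})^{1/n}$ has a weak limit $\Phi(\mu)$ for each $\mu\in\mathcal{P}_+$. Ueda \cite{U20} connected this law of large numbers with the free max-convolution $\fm$ of Ben Arous and Voiculescu \cite{BV06}:
\begin{align}\label{eq:ueda}
\Phi(D_{1/t}(\mu^{\boxplus t}))=\Phi(\mu)^{\fm t},\qquad t\ge1 .
\end{align}
Hasebe and Ueda \cite{HU21} then constructed homomorphisms from additive convolutions to max-convolutions. For positive matrices, it is known that $(A^n+B^n)^{1/n}$ tends to the spectral maximum \cite{K79} and that $(A^{n/2}B^nA^{n/2})^{1/n}$ converges \cite{AH16}.

All these results concern a sum or a product. They suggest that the whole algebra of free random variables has a max-counterpart, which appears after taking $n$-th roots. For a general polynomial, the distribution is described implicitly by matrix fixed point equations \cite{BMS17}. Its atoms were shown by Arizmendi, C\'ebron, Speicher and Yin \cite{ACSY24} to be universal, and minimal for free variables. In this paper we determine the max-counterpart of every polynomial.

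For $\mu\in\Plog$, put
\begin{align*}
q_\mu(u):=\inf\{r\ge0:\mu((r,\infty))\le u\},\qquad
\Lambda_\mu(\theta):=\int_0^\theta\log q_\mu(u)\,du\in[-\infty,\infty),
\end{align*}
where $0<u<1$ and $0\le\theta\le1$. For a positive operator $y$ with law $\mu$ we write $\Lambda_y:=\Lambda_\mu$. The free max-convolution adds tail functions and truncates the sum at $1$. Equivalently,
\begin{align}\label{eq:maxconv}
\Lambda_{\mu\fm\nu}(\theta)=\max_{0\le w\le1}\{\Lambda_\mu(\theta w)+\Lambda_\nu(\theta(1-w))\},\qquad
\Lambda_{\mu^{\fm t}}(\theta)=t\Lambda_\mu(\theta/t).
\end{align}

Let $P\neq0$ be a complex polynomial in noncommuting variables $x_1,\dots,x_d$. Adjoints do not occur in $P$, which is no restriction for selfadjoint variables. A {\it realization} of $P$ of size $m$ consists of a row $c$, a column $b$ and strictly upper triangular matrices $A_i\in M_m(\mathbb{C})$ such that
\begin{align*}
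P(x)=c\Big(1-\sum_{i=1}^dA_i\otimes x_i\Big)^{-1}b .
\end{align*}
One always exists. Take a basis $e_v$ indexed by the words of length at most $\deg P$, put $A_ie_v=e_{x_iv}$ (zero if the word is too long) and $b=e_\emptyset$, and let $ce_v$ be the coefficient of $v$ in $P$. We call this the {\it word realization}.

Fix a realization, and denote singular values by $\sigma_1\ge\sigma_2\ge\cdots$. Let $W$ be the set of arrays $w=(w_{ij})$, with $1\le i\le d$ and $1\le j\le\operatorname{rank}A_i$, such that $1\ge w_{i1}\ge w_{i2}\ge\cdots\ge0$. Define
\begin{align*}
\Pi:=\Big\{w\in W:\ \inf_{g\in GL_m(\mathbb{C})}\|gb\|\,\|cg^{-1}\|\prod_{i,j}\sigma_j(gA_ig^{-1})^{w_{ij}}>0\Big\}.
\end{align*}
We shall see that $\Pi$ is a nonempty rational polytope. For $\bmu=(\mu_1,\dots,\mu_d)\in\Plog^d$, the formula
\begin{align}\label{eq:def}
\Lambda_{P^\vee(\bmu)}(\theta):=\max_{w\in\Pi}\sum_{i,j}\Lambda_{\mu_i}(\theta w_{ij}),\qquad0\le\theta\le1,
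\end{align}
then defines a measure $P^\vee(\bmu)\in\Plog$, which turns out not to depend on the realization.

Cancellations caused by concentrated spectra have to be excluded, as $P=x_1-x_2$ with $x_1=x_2=1$ shows. For $x$ in a tracial $W^*$-probability space $(\mathcal{M},\tau)$, we define the {\it defect}
\begin{align*}
\kappa(x):=\sup_{z\in\mathbb{C}}\big\{\tau(\log^+|zx|)-\tau(\log|1-zx|)\big\}\in[0,\infty].
\end{align*}
Every $R$-diagonal element has $\kappa(x)\le3/2$. If $x$ is selfadjoint and $\log|x|$ has a density bounded by $M$, then $\kappa(x)\le\pi^2M/3$. Both bounds are proved in Section 2.

Our main result, proved in Section 3.1, is an estimate which is uniform in the laws of the variables.

\begin{theorem}\label{thm:main}
There is a constant $C=C(P)$ with the following property. Let $x_1,\dots,x_d\in\mathcal{M}$, let $\mu_i$ be the law of $|x_i|$, and let $0\le\theta\le1$. Then
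\begin{align*}
\Lambda_{|P(x)|}(\theta)\le\Lambda_{P^\vee(\bmu)}(\theta)+C .
\end{align*}
If the $x_i$ are $*$-free and $\kappa:=\max_i\kappa(x_i)<\infty$, then also
\begin{align*}
\Lambda_{|P(x)|}(\theta)\ge\Lambda_{P^\vee(\bmu)}(\theta)-C(1+\kappa).
\end{align*}
\end{theorem}

The upper bound needs no independence. Thus free variables of bounded defect maximize $\Lambda_{|P(x)|}$ up to a constant, among all tuples with the given laws $\mu_i$.

In Section 3.2 we deduce the law of large numbers for polynomials.

\begin{theorem}\label{thm:lln}
For each $n$, let $x_{1,n},\dots,x_{d,n}$ be $*$-free operators affiliated with a tracial $W^*$-probability space. Suppose that the law of $|x_{i,n}|^{1/n}$ converges weakly to $\nu_i\in\Plog$. For each $i$, assume one of the following:
\begin{itemize}
\item[(a)] all $x_{i,n}$ are $R$-diagonal;
\item[(b)] all $x_{i,n}$ are selfadjoint, and $\nu_i$ has no atom in $(0,\infty)$.
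\end{itemize}
Then the law of $|P(x_{1,n},\dots,x_{d,n})|^{1/n}$ converges weakly to $P^\vee(\nu_1,\dots,\nu_d)$.

In particular, if $x_{i,n}\ge0$ has law $\mu_i^{\boxtimes n}$, where no $\mu_i\in\Plog$ is a Dirac measure, then the limit is
\begin{align*}
\Phi_P(\mu_1,\dots,\mu_d):=P^\vee(\Phi(\mu_1),\dots,\Phi(\mu_d)).
\end{align*}
\end{theorem}

Section 3.3 contains two structural identities. The first extends \eqref{eq:ueda} to all polynomials. The second is a Gauss lemma, in which $P$ and $Q$ may involve the same variables.

\begin{theorem}\label{thm:structure}
Let $P,Q$ be nonzero polynomials and $\bnu\in\Plog^d$.
\begin{itemize}
\item[(1)] For $t\ge1$ we have $P^\vee(\nu_1^{\fm t},\dots,\nu_d^{\fm t})=P^\vee(\bnu)^{\fm t}$. Hence, for non-Dirac $\mu_i\in\Plog$,
\begin{align*}
\Phi_P\big(D_{1/t}(\mu_1^{\boxplus t}),\dots,D_{1/t}(\mu_d^{\boxplus t})\big)=\Phi_P(\mu_1,\dots,\mu_d)^{\fm t}.
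\end{align*}
\item[(2)] We have $q_{(PQ)^\vee(\bnu)}=q_{P^\vee(\bnu)}\,q_{Q^\vee(\bnu)}$.
\end{itemize}
\end{theorem}

For $y\in\mathcal{M}$, let $\rho_y$ be the law of $|z|$ under the Brown measure of $y$. If $y$ is $R$-diagonal and $|y|^2$ has law $\mu$, then $\rho_y=\Phi(\mu)^{1/2}$ by \cite{HL00,HM13}. In Section 3.4 we reverse Weyl's inequality for all polynomials, so that $P^\vee$ describes eigenvalues as well.

\begin{theorem}\label{thm:brown}
Let $x_1,\dots,x_d\in\mathcal{M}$ be $*$-free with $\kappa:=\max_i\kappa(x_i)<\infty$. Then
\begin{align*}
\Lambda_{|P(x)|}(\theta)-C(1+\kappa)\le\Lambda_{\rho_{P(x)}}(\theta)\le\Lambda_{|P(x)|}(\theta),\qquad0\le\theta\le1,
\end{align*}
where $C$ depends only on $d$ and $\deg P$.
\end{theorem}

The proofs compare Fuglede--Kadison determinants with infima over matrix scalings. This idea comes from Gurvits' capacity \cite{G04}. Exact formulas of this kind were found for matrix semicircular elements by Mai and Speicher \cite{MS24} and by Kargin \cite{K26}. Hirai \cite{H19} gave an algebraic analogue for the degree of a Dieudonn\'e determinant. We need instead bounds which are uniform over the laws of the variables. We also need a way to recover all singular values from determinants, and this is provided by the max-convolution semigroup (Lemma \ref{lem:semigroup}).

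In Section 4 we compute $P^\vee$ for path polynomials of networks and for commutators. Section 5 treats free extreme value distributions.

\section{Preliminaries}

\subsection{Heights and determinants}

For $\mu\in\Plog$ and $s>0$, let $H_\mu(s):=\int\log^+(r/s)\,d\mu(r)$. Then
\begin{align}\label{eq:legendre}
H_\mu(s)=\max_{0\le\theta\le1}\{\Lambda_\mu(\theta)-\theta\log s\},\qquad
\Lambda_\mu(\theta)=\inf_{s>0}\{H_\mu(s)+\theta\log s\},
\end{align}
and the maximum is attained at $\theta=\mu((s,\infty))$. So $\Lambda_\mu\le\Lambda_\nu+C$ everywhere if and only if $H_\mu\le H_\nu+C$ everywhere. As a function of $\log s$, $H_\mu$ is convex with right derivative $-\mu((s,\infty))$. Therefore $H_{\mu_n}\to H_\mu$ pointwise implies $\mu_n\to\mu$ weakly. The functions $\Lambda_\mu$ are exactly the concave upper semicontinuous functions $[0,1]\to[-\infty,\infty)$ which vanish at $0$.

We enlarge $\mathcal{M}$ when necessary. On matrices over $\mathcal{M}$, let $\Tr$ be the unnormalized matrix trace tensored with $\tau$. The {\it height} of a matrix $T$, and the logarithmic Fuglede--Kadison determinant of a square matrix $T$, are
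\begin{align*}
h(T):=\Tr\log^+|T|,\qquad \ell(T):=\Tr\log|T| .
\end{align*}
The following facts hold for affiliated operators of finite height (see \cite{B86,FK86,HS07}). If $T$ has $k$ rows, then
\begin{gather*}
h(ST)\le h(S)+h(T),\qquad h(S+T)\le h(S)+h(T)+2k,\\
h(T)\le\tfrac12\ell(1+TT^*)\le h(T)+k .
\end{gather*}
The function $\ell$ is additive on products and over the diagonal blocks of a block triangular matrix. It is monotone on positive operators, and $\ell(1-ST)=\ell(1-TS)$. If $\ell(T)>-\infty$, then $\ell(T)=h(T)-h(T^{-1})$. In particular, if $\kappa(x)<\infty$, then for all $z\in\mathbb{C}$,
\begin{align}\label{eq:defect}
|\ell(1-zx)-h(zx)|\le\kappa(x)+2,\qquad h((1-zx)^{-1})\le\kappa(x)+2 .
\end{align}
For positive invertible $A,B$, the inequality $\log r\le r-1$ gives
\begin{align}\label{eq:tangent}
\ell(B)-\ell(A)\le\Tr((B-A)A^{-1}).
\end{align}
Taking $A$ to be the block diagonal part of $B$, we get Hadamard's inequality $\ell(B)\le\sum_i\ell(B_{ii})$. By monotone convergence it holds for all bounded $B\ge0$.

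If $|\zeta|=e^v$, then $\log^+|\zeta|-\log|1-\zeta|\le-\log(1-e^{-|v|})$. The right-hand side has integral $\pi^2/3$ over $\mathbb{R}$. This proves the bound on the defect of selfadjoint operators stated in the introduction.

\subsection{A reverse Hadamard inequality}

\begin{proposition}\label{prop:hadamard}
Let $R\in M_N(\mathcal{M})$ be divided into blocks of rows $R_1,\dots,R_p$. For a positive definite $\Sigma\in M_N(\mathbb{C})$, put
\begin{align*}
J(\Sigma):=\frac12\sum_{i=1}^p\ell(R_i\Sigma R_i^*)-\frac12\log\det\Sigma .
\end{align*}
Then $\ell(R)\le J(\Sigma)$. Suppose that the entries of the different blocks generate free von Neumann algebras. Let $E:=\mathrm{id}\otimes\tau$ and $\Sigma_s:=E[(s+R^*R)^{-1}]$. Then
\begin{align*}
\ell(R)\ge\inf_{s>0}J(\Sigma_s)-N/2 .
\end{align*}
\end{proposition}

\begin{proof}
The first claim is Hadamard's inequality for $R\Sigma R^*$.

The operators $Y_i:=R_i^*R_i$ are free over $M_N(\mathbb{C})$, and their sum is $Y:=R^*R$. Let $E_i$ be the trace preserving conditional expectation onto $W^*(M_N(\mathbb{C}),Y_i)$. By the subordination theorem \cite{Bi98,V00,BMS17}, for $\operatorname{Im}z>0$ there are $\omega_i(z)\in M_N(\mathbb{C})$ such that
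\begin{align*}
E_i[(z-Y)^{-1}]=(\omega_i(z)-Y_i)^{-1},\qquad\sum_i\omega_i(z)=z+(p-1)E[(z-Y)^{-1}]^{-1}.
\end{align*}
Let $z\to-s<0$. We find that $F_i:=E_i[(s+Y)^{-1}]^{-1}-Y_i$ belongs to $M_N(\mathbb{C})$. With $F:=\Sigma_s^{-1}$, we have
\begin{align*}
E[(F_i+Y_i)^{-1}]=F^{-1},\qquad\sum_iF_i=s+(p-1)F .
\end{align*}
These matrices are smooth in $s$, and $F_i+Y_i$ is positive and invertible. We claim that
\begin{align}\label{eq:detid}
\ell(s+Y)=\sum_i\ell(F_i+Y_i)-(p-1)\log\det F .
\end{align}
The derivative of the right-hand side is $\Tr((\sum_iF_i'-(p-1)F')F^{-1})=\Tr F^{-1}$, which is also the derivative of the left-hand side. As $s\to\infty$, both $F_i$ and $F$ are $s+O(1)$, so the difference of the two sides tends to zero. This proves \eqref{eq:detid}.

By \eqref{eq:tangent},
\begin{align*}
\sum_i\big(\ell(F+Y_i)-\ell(F_i+Y_i)\big)\le\sum_i\Tr((F-F_i)F^{-1})=\Tr((F-s)F^{-1})\le N .
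\end{align*}
Moreover $\ell(F+Y_i)=\log\det F+\ell(1+R_i\Sigma_sR_i^*)\ge\log\det F+\ell(R_i\Sigma_sR_i^*)$. Hence \eqref{eq:detid} gives $\ell(s+Y)\ge2J(\Sigma_s)-N$. Finally, $\ell(s+Y)$ decreases to $2\ell(R)$ as $s\downarrow0$.
\end{proof}

\subsection{Linear pencils in $R$-diagonal elements}

An operator is {\it $R$-diagonal} if it has the $*$-distribution of $uy$, where $u$ is a Haar unitary which is $*$-free from $y$.

\begin{proposition}\label{prop:pencil}
Let $a_1,\dots,a_p\in\mathcal{M}$ be $*$-free and $R$-diagonal, and let $B_1,\dots,B_p\in M_m(\mathbb{C})$. Then
\begin{align*}
\ell\Big(1-\sum_iB_i\otimes a_i\Big)\ge\inf_{g,g'}\Big\{-\log|\det gg'|+\sum_ih(gB_ig'\otimes a_i)\Big\}-\frac{(p+2)m}{2},
\end{align*}
where $g,g'\in GL_m(\mathbb{C})$ and $\|gg'\|\le1$.
\end{proposition}

\begin{proof}
Let $u$ be a further $*$-free Haar unitary. The tuples $(u^*a_i)_i$ and $(a_i)_i$ have the same $*$-distribution, so the left-hand side is $\ell(1\otimes u-\sum_iB_i\otimes a_i)$. By row operations this equals $\ell(R)$, where $R$ acts on $(\xi,\zeta_1,\dots,\zeta_p)$, each component of size $m$, with blocks of rows
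\begin{align*}
R_0:\ (1\otimes u)\xi-\sum_i\zeta_i,\qquad R_i:\ \zeta_i-(B_i\otimes a_i)\xi\quad(1\le i\le p).
\end{align*}
Changing the signs of $u$ and of all $a_i$ preserves their joint $*$-distribution. It also multiplies $R$ on the right by $\operatorname{diag}(-1,1,\dots,1)$. Therefore $\Sigma_s=X\oplus Z$, where $X$ acts on $\xi$ and $Z=(Z_{ij})$ acts on $(\zeta_i)_i$. With $Z_0:=\sum_{i,j}Z_{ij}$, we get
\begin{align*}
2J(\Sigma_s)=\log\frac{\det(X+Z_0)}{\det X\det Z}+\sum_i\ell(Z_{ii}+B_iXB_i^*\otimes a_ia_i^*).
\end{align*}
Put $S:=X+\sum_iZ_{ii}$, $g:=S^{-1/2}$ and $g':=X^{1/2}$, so that $\|gg'\|\le1$. For $V\ge0$, the quantity $\ell(Z_{ii}+V)-\log\det Z_{ii}=\ell(1+V^{1/2}Z_{ii}^{-1}V^{1/2})$ does not increase if we replace $Z_{ii}$ by $S$. Thus
\begin{align*}
\ell(Z_{ii}+B_iXB_i^*\otimes a_ia_i^*)\ge\log\det Z_{ii}+2h(gB_ig'\otimes a_i).
\end{align*}
Next, $\sum_i\log\det Z_{ii}-\log\det Z$ is the relative entropy of the centered complex Gaussian law with covariance $X\oplus Z$ with respect to the one with covariance $X\oplus\bigoplus_iZ_{ii}$. Relative entropy does not increase under the map $(\xi,\zeta)\mapsto\xi+\sum_i\zeta_i$. Hence
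\begin{align*}
\sum_i\log\det Z_{ii}-\log\det Z\ge\log\frac{\det S}{\det(X+Z_0)}+\Tr(S^{-1}(X+Z_0))-m .
\end{align*}
The trace term is nonnegative. The last three displays give
\begin{align*}
J(\Sigma_s)\ge-\log\det gg'+\sum_ih(gB_ig'\otimes a_i)-m/2 .
\end{align*}
Now apply Proposition \ref{prop:hadamard} with $N=(p+1)m$.
\end{proof}

For $0<\gamma\le1$ we have $h(\gamma za)-\log\gamma\ge h(za)$. So the case $m=p=1$ shows that $\kappa(a)\le3/2$ for every bounded $R$-diagonal $a$.

\subsection{Variables of finite defect}

\begin{lemma}\label{lem:onevar}
Let $M(z)=M'+zM''$ be a $k\times N$ scalar pencil with $\operatorname{rank}M'=k$. Write its vector of $k\times k$ minors as $\sum_{j=0}^kz^jv_j$. If $x\in\mathcal{M}$ and $\kappa(x)<\infty$, then
\begin{align*}
\Big|\frac12\ell(M(x)M(x)^*)-\tau\Big(\log\max_j\|v_j\|\,|x|^j\Big)\Big|\le C(k,N)(1+\kappa(x)).
\end{align*}
\end{lemma}

\begin{proof}
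For an $N\times k$ isometry $V$, write $f(z):=\det(M(z)V)=\sum_jf_jz^j$. By the Cauchy--Binet formula, $f_j$ is the pairing of $v_j$ with the unit vector $\wedge^kV$. We can choose $V$ so that
\begin{align*}
\eta\|v_j\|\le|f_j|\le\|v_j\|\qquad(0\le j\le k),
\end{align*}
with $\eta=\eta(k,N)>0$. Indeed, the pairing with a unit vector is a nonzero real analytic function on the connected manifold of isometries. A product of at most $k+1$ such functions is therefore nonzero. Its maximal modulus is bounded below uniformly in the unit vectors, by compactness.

Complete $V$ to a unitary $(V,V')$, and put $M_1:=MV$ and $M_2:=MV'$. Since $f_0\ne0$, we can write $f(z)=f_0\prod_{l=1}^k(1-z_lz)$. Triangularizing $M_1(0)^{-1}M''V$, we obtain
\begin{align*}
\ell(M_1(x))=\log|f_0|+\sum_l\ell(1-z_lx).
\end{align*}
For $r\ge0$, the number $|f_0|\prod_l\max(1,|z_l|r)$ is the Mahler measure of $z\mapsto f(rz)$. It is comparable to $\max_j|f_j|r^j$, with constants depending only on $k$. By \eqref{eq:defect}, the assertion therefore holds with $\ell(M_1(x))$ in place of $\frac12\ell(M(x)M(x)^*)$.

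The difference of these two quantities is $\frac12\ell(1+\phi(x)\phi(x)^*)$, where $\phi:=M_1^{-1}M_2$. By Cramer's rule, each entry of $\phi(z)$ has the form $\sum_jn_jz^j/f(z)$ with $|n_j|\le\|v_j\|\le|f_j|/\eta$. With $r_l:=(1-z_lz)^{-1}$, we have
\begin{align*}
\frac{f_jz^j}{f(z)}=\sum_{|I|=j}\ \prod_{l\in I}(1-r_l)\prod_{l\notin I}r_l .
\end{align*}
So the entries of $\phi(x)$ are polynomials in the operators $(1-z_lx)^{-1}$, with degrees and coefficients bounded in terms of $k$ and $N$. By \eqref{eq:defect} and the inequalities for $h$, we get $h(\phi(x))\le C(k,N)(1+\kappa(x))$.
\end{proof}

\begin{proposition}\label{prop:universal}
Let $x_1,\dots,x_p\in\mathcal{M}$ be $*$-free with defects at most $\kappa<\infty$. Let $a_1,\dots,a_p$ be $R$-diagonal, with $|a_i|$ distributed as $|x_i|$. Then, for all $B_i\in M_m(\mathbb{C})$,
\begin{align*}
\ell\Big(1-\sum_iB_i\otimes x_i\Big)\ge\ell\Big(1-\sum_iB_i\otimes a_i\Big)-C(m,p)(1+\kappa).
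\end{align*}
\end{proposition}

\begin{proof}
Let $R(x)$ act on $(\zeta_1,\dots,\zeta_p)$ with blocks of rows $\zeta_i-(B_i\otimes x_i)\sum_j\zeta_j$. The identity $\ell(1-ST)=\ell(1-TS)$ gives $\ell(R(x))=\ell(1-\sum_iB_i\otimes x_i)$. Let $J_x$ and $J_a$ be the functions of Proposition \ref{prop:hadamard} for $R(x)$ and $R(a)$. Lemma \ref{lem:onevar} applies to each pencil $R_i\Sigma^{1/2}$, and $\kappa(a_i)\le3/2$. Hence $|J_x(\Sigma)-J_a(\Sigma)|\le C(m,p)(1+\kappa)$ for every $\Sigma$. It remains to use $\ell(R(x))\ge\inf J_x-pm/2$ and $\inf J_a\ge\ell(R(a))$.
\end{proof}

\section{Proof of main theorems}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a realization $(c,A_i,b)$ of size $m$. Until the last paragraph of this subsection, the measures $\mu_i$ have compact support and $0<\theta\le1$. For $B\in M_m(\mathbb{C})$, put
\begin{align*}
h_\mu(B):=\int h(rB)\,d\mu(r)=\sum_j\int_0^1\log^+(\sigma_j(B)q_\mu(u))\,du .
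\end{align*}
This equals $h(B\otimes x)$ when $|x|$ has law $\mu$. Define
\begin{align*}
K_\theta(\bmu):=\inf_{\substack{g,g'\in GL_m(\mathbb{C})\\ \|gg'\|\le1}}\Big\{\theta\log\frac{\|gb\|\,\|cg'\|}{|\det gg'|}+\sum_ih_{\mu_i}(gA_ig')\Big\}.
\end{align*}
Let $K^0_\theta(\bmu)$ be the same infimum restricted to $g'=g^{-1}$. The next lemma uses the triangularity of the realization, that is, the fact that $P$ is a polynomial.

\begin{lemma}\label{lem:triangular}
We have $K_\theta\le K_\theta^0\le K_\theta+(2d+1)m$.
\end{lemma}

\begin{proof}
Only the second inequality needs a proof. Let $\|gg'\|\le1$. We may multiply $g$ on the left, and $g'$ on the right, by unitaries. So we assume that both are upper triangular with positive diagonals. The matrix $T:=gg'$ then has diagonal entries $t_l\in(0,1]$. Define diagonal matrices $\alpha,\beta$ by
\begin{align*}
\alpha_l:=(t_1\cdots t_l)^{-1},\qquad\beta_l:=t_1\cdots t_{l-1}.
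\end{align*}
Then $\alpha_l\beta_l=1/t_l$, and $\alpha_l\beta_{l'}\le1$ for $l<l'$. Hence $T':=\alpha T\beta$ is unitriangular, with squared Hilbert--Schmidt norm at most $2m$. Since $\log^+r\le r^2/2$, we get
\begin{align*}
\log\|T'^{-1}\|\le h(T'^{-1})=h(T')\le m .
\end{align*}
Put $G:=\alpha g$, so that $G^{-1}=g'\beta T'^{-1}$. Then
\begin{align*}
\|Gb\|\,\|cG^{-1}\|\le e^m\,\frac{\|gb\|\,\|cg'\|}{\det T}.
\end{align*}

The matrix $B:=gA_ig'$ is strictly upper triangular. If its minor with rows $I$ and columns $I'$ is nonzero, there is a bijection $I\to I'$ which strictly increases every index. Thus $\prod_{l\in I}\alpha_l\prod_{l\in I'}\beta_l\le1$, and each minor of $\alpha B\beta$ is at most the corresponding minor of $B$ in modulus. Since $\det(1+r^2BB^*)=\sum_{I,I'}r^{2|I|}|\det B_{II'}|^2$, it follows that $h(r\alpha B\beta)\le h(rB)+m$ for all $r\ge0$. Finally $GA_iG^{-1}=\alpha B\beta T'^{-1}$, so $h_{\mu_i}(GA_iG^{-1})\le h_{\mu_i}(B)+2m$.
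\end{proof}

Write $\bmu^{\fm t}:=(\mu_1^{\fm t},\dots,\mu_d^{\fm t})$.

\begin{lemma}\label{lem:semigroup}
We have $K_\theta(\bmu)=\theta K_1(\bmu^{\fm1/\theta})$.
\end{lemma}

\begin{proof}
Let $\theta<1$. The right-hand side is obtained from the definition of $K_\theta$ on replacing $h_{\mu_i}(B)$ by
\begin{align*}
h_i'(B):=\sum_j\int_0^\theta\log^+(\sigma_j(B)q_{\mu_i}(u))\,du .
\end{align*}
Put $r_i:=q_{\mu_i}(\theta)$. We have $h_i'(B)\le h_{\mu_i}(B)$, with equality if $r_i\|B\|\le1$. It therefore suffices to show that the modified infimum can be restricted to pairs with $r_i\|gA_ig'\|\le1$ for all $i$.

Given $g,g'$ and $i$, put $B:=gA_ig'$ and $S:=\max(1,r_i|B|)^{-1}$. Then $S$ is an invertible contraction, $r_i\|BS\|\le1$, and
\begin{align*}
h_i'(BS)=h_i'(B)+\theta\log\det S .
\end{align*}
Replace $g'$ by $g'S$. The decrease of $h_i'$ cancels the increase of $-\theta\log|\det gg'|$. The norms $\|gg'\|$ and $\|cg'\|$, and the singular values of all matrices $gA_lg'$, do not increase. Doing this successively for $i=1,\dots,d$ proves the claim.
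\end{proof}

\begin{proposition}\label{prop:K}
Let $x_i\in\mathcal{M}$, and let $\mu_i$ be the law of $|x_i|$.
\begin{itemize}
\item[(1)] We have $\Lambda_{|P(x)|}(\theta)\le K_\theta(\bmu)+C(d)m$.
\item[(2)] If the $x_i$ are $*$-free and $R$-diagonal, then $\Lambda_{|P(x)|}(\theta)\ge K_\theta(\bmu)-C(d)m$.
\item[(3)] If the $x_i$ are $*$-free with defects at most $\kappa<\infty$, then $\Lambda_{|P(x)|}(\theta)\ge K_\theta(\bmu)-C(m,d)(1+\kappa)$.
\end{itemize}
\end{proposition}

\begin{proof}
For $g\in GL_m(\mathbb{C})$, put $L_g:=1-\sum_igA_ig^{-1}\otimes x_i$. It is similar to a unitriangular matrix, so $\ell(L_g)=0$. With $s:=\|gb\|\,\|cg^{-1}\|$, we get
\begin{align*}
h(P(x)/s)\le h(L_g^{-1})=h(L_g)\le\sum_ih_{\mu_i}(gA_ig^{-1})+2dm .
\end{align*}
By \eqref{eq:legendre}, $\Lambda_{|P(x)|}(\theta)\le K^0_\theta(\bmu)+2dm$. Lemma \ref{lem:triangular} gives (1).

For (2) and (3), let $u$ be a further $*$-free Haar unitary and let $s>0$. Since $\ell(L_1)=0$,
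\begin{align*}
h(P(x)/s)+2\ge\ell(1-s^{-1}uP(x))=\ell\Big(1-\sum_iA_i\otimes x_i-s^{-1}bc\otimes u\Big).
\end{align*}
Apply Proposition \ref{prop:pencil}, preceded by Proposition \ref{prop:universal} in case (3). Up to the stated errors, the right-hand side is at least
\begin{align*}
\inf_{\|gg'\|\le1}\Big\{-\log|\det gg'|+\log^+\frac{\|gb\|\,\|cg'\|}{s}+\sum_ih_{\mu_i}(gA_ig')\Big\}.
\end{align*}
We have $\theta\log s+\log^+(r/s)\ge\theta\log r$ and $-\log|\det gg'|\ge-\theta\log|\det gg'|$. So this infimum is at least $K_\theta(\bmu)-\theta\log s$, and \eqref{eq:legendre} completes the proof.
\end{proof}

\begin{lemma}\label{lem:polytope}
The set $\Pi$ is a rational polytope. There is $C$, depending only on the realization, such that
\begin{align*}
K_1^0(\bmu)-C\le\max_{w\in\Pi}\sum_{i,j}\Lambda_{\mu_i}(w_{ij})\le K_1^0(\bmu)+C,
\end{align*}
where $\max\emptyset:=-\infty$.
\end{lemma}

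\begin{proof}
Let $\Psi(g,w)$ be the logarithm of the product in the definition of $\Pi$. Put $w_{ij}:=0$ for $j>\operatorname{rank}A_i$. Summation by parts gives
\begin{align*}
\Psi(g,w)=\log\|gbcg^{-1}\|+\sum_{i,j}(w_{ij}-w_{i,j+1})\log\|{\wedge^j}(gA_ig^{-1})\| .
\end{align*}
This has the form $\sum_\gamma n_\gamma(w)\log\|g\cdot v_\gamma\|$. Here the $v_\gamma$ are nonzero vectors in rational representations of $GL_m(\mathbb{C})$. The $n_\gamma$ are affine functions with integer coefficients, nonnegative on $W$.

For $g\in GL_m(\mathbb{C})$, let $S_\gamma(g)\subset\mathbb{Z}^m$ be the set of weights of the diagonal torus which occur in $g\cdot v_\gamma$. For $\lambda\in\mathbb{R}^m$,
\begin{align*}
\lim_{s\to\infty}\frac1s\Psi(e^{s\operatorname{diag}\lambda}g,w)=\sum_\gamma n_\gamma(w)\max_{\chi\in S_\gamma(g)}\langle\chi,\lambda\rangle .
\end{align*}
Let $\Pi'\supset\Pi$ be the set of $w\in W$ for which all these limits are nonnegative. Only finitely many families $(S_\gamma(g))_\gamma$ occur. For each family, the limit is linear in $\lambda$ on the cones of a rational fan which does not depend on $w$. It suffices to test the generators of these cones, so $\Pi'$ is a rational polytope.

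Let $w$ be a vertex of $\Pi'$, and let $k$ be a common denominator of the $n_\gamma(w)$. No one-parameter subgroup sends $\bigotimes_\gamma v_\gamma^{\otimes kn_\gamma(w)}$ to zero in the limit. By the Hilbert--Mumford criterion \cite{MFK94}, zero is not in the closure of its orbit. Thus $\inf_g\Psi(g,w)>-\infty$. Since $\Psi$ is affine in $w$, we conclude that $\Pi=\Pi'$ and that $\psi(w):=\inf_g\Psi(g,w)$ is bounded on $\Pi$. Outside $\Pi$ it equals $-\infty$.

Suppose first that the supports of the $\mu_i$ do not contain $0$. By \eqref{eq:legendre} and the description of its maximizer,
\begin{align*}
K_1^0(\bmu)=\inf_g\max_{w\in W}\Big\{\Psi(g,w)+\sum_{i,j}\Lambda_{\mu_i}(w_{ij})\Big\}.
\end{align*}
The function in braces is continuous and concave on the compact convex set $W$. Given $g_0,g_1$, write $g_1=Ue^Xg_0$ with $U$ unitary and $X$ selfadjoint. The three lines theorem gives
\begin{align*}
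\Psi(e^{sX}g_0,w)\le(1-s)\Psi(g_0,w)+s\Psi(g_1,w)\qquad(0\le s\le1,\ w\in W).
\end{align*}
These are the hypotheses of Ky Fan's minimax theorem \cite{F53}, which allows us to exchange the infimum and the maximum. So $K_1^0(\bmu)=\max_w\{\psi(w)+\sum_{i,j}\Lambda_{\mu_i}(w_{ij})\}$, and the estimate follows.

In general, replace $\mu_i$ by its image under $r\mapsto\max(r,\varepsilon)$ and let $\varepsilon\downarrow0$. Both quantities in the lemma decrease to their values at $\bmu$. For the maximum, this uses compactness of $\Pi$ and upper semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The case $\theta=0$ is trivial. By Lemmas \ref{lem:triangular}, \ref{lem:semigroup} and \ref{lem:polytope}, and by \eqref{eq:maxconv}, $K_\theta(\bmu)$ agrees up to a bounded error with
\begin{align*}
\theta\max_{w\in\Pi}\sum_{i,j}\Lambda_{\mu_i^{\fm1/\theta}}(w_{ij})=\max_{w\in\Pi}\sum_{i,j}\Lambda_{\mu_i}(\theta w_{ij}).
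\end{align*}
Proposition \ref{prop:K} gives both inequalities. If $\Pi$ were empty, the upper bound would force $P(x)=0$ for all matrices $x_i$. This is false for the matrices of the word realization.

It remains to justify \eqref{eq:def} for $\bmu\in\Plog^d$. The set $\{(\theta,\theta w):0\le\theta\le1,\ w\in\Pi\}$ is compact and convex. Hence the right-hand side of \eqref{eq:def} is concave and upper semicontinuous in $\theta$. It vanishes at $0$, so it defines a measure in $\Plog$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lln}}

We say that $\nu_n\to\nu$ in $\Plog$ if the convergence holds weakly and $H_{\nu_n}(1)\to H_\nu(1)$.

\begin{lemma}\label{lem:continuity}
If $\nu_{i,n}\to\nu_i$ in $\Plog$ for each $i$, then $H_{P^\vee(\bnu_n)}\to H_{P^\vee(\bnu)}$ pointwise.
\end{lemma}

\begin{proof}
By \eqref{eq:legendre},
\begin{align*}
H_{P^\vee(\bnu)}(s)=\max_{0\le\theta\le1,\ w\in\Pi}\Big\{\sum_{i,j}\Lambda_{\nu_i}(\theta w_{ij})-\theta\log s\Big\}.
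\end{align*}
We have $q_{\nu_{i,n}}\to q_{\nu_i}$ almost everywhere, and $\log^+q_{\nu_{i,n}}\to\log^+q_{\nu_i}$ in $L^1$. By Fatou's lemma, $\limsup\Lambda_{\nu_{i,n}}(u_n)\le\Lambda_{\nu_i}(u)$ whenever $u_n\to u$. Compactness now gives the required bound on the upper limit.

For the lower limit, let $(\theta,w)$ be a maximizer for $\bnu$ and let $0<\lambda<1$. The maximum is finite, so $q_{\nu_i}>0$ on $(0,\theta w_{ij})$. Hence $q_{\nu_{i,n}}$ is eventually bounded away from zero on $(0,\lambda\theta w_{ij})$. Therefore
\begin{align*}
\Lambda_{\nu_{i,n}}(\lambda\theta w_{ij})\to\Lambda_{\nu_i}(\lambda\theta w_{ij})\ge\lambda\Lambda_{\nu_i}(\theta w_{ij}).
\end{align*}
Use $(\lambda\theta,w)$ as a competitor for $\bnu_n$, and let $\lambda\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
We replace the variables by bounded ones with defect $o(n)$. For $K\ge1$, put $\varepsilon:=e^{-nK^2}$. For $x=x_{i,n}$, put $x':=x\mathbf{1}_{[0,e^{nK}]}(|x|)$. In case (a), let $\tilde x:=x'$, which is again $R$-diagonal. In case (b), let
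\begin{align*}
y:=x\mathbf{1}_{[\varepsilon,e^{nK}]}(|x|),\qquad\tilde x:=y(1+\varepsilon v).
\end{align*}
Here $v$ is a Haar unitary which commutes with $x$ and is classically independent of it. We adjoin it to $W^*(x)$ before forming the free product, so that the $\tilde x_{i,n}$ remain $*$-free.

By Jensen's formula, $\ell(1-z\tilde x)=\tau(\log\max(|1-zy|,\varepsilon|zy|))$. The function $\log^+|\zeta|-\log\max(|1-\zeta|,\varepsilon|\zeta|)$ is at most $\log(2/\varepsilon)$ for $1/2\le|\zeta|\le2$, and at most $\log2$ elsewhere. Consequently
\begin{align*}
\kappa(\tilde x)\le\log4+nK^2\sup_{r>0}\tau(\mathbf{1}_{[r,4r]}(|y|)).
\end{align*}
For fixed $K$ the supremum tends to zero, because $\nu_i$ has no atom in $[e^{-K^2},e^K]$. By a diagonal argument, we can choose $K=K_n\to\infty$ so slowly that, for every $i$, we have $\kappa(\tilde x_{i,n})=o(n)$ and the law $\nu_{i,n}$ of $|\tilde x_{i,n}|^{1/n}$ tends to $\nu_i$ in $\Plog$.

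Taking the $n$-th root of a positive operator divides its function $\Lambda$ by $n$. Let $\lambda_n$ be the law of $|P(\tilde x)|^{1/n}$. Theorem \ref{thm:main} and \eqref{eq:legendre} show that $H_{\lambda_n}-H_{P^\vee(\bnu_n)}\to0$ uniformly. By Lemma \ref{lem:continuity}, $\lambda_n\to P^\vee(\bnu)$ weakly.

It remains to undo the two modifications. We have
\begin{align*}
\|P(x')-P(\tilde x)\|^{1/n}\le C^{1/n}e^{K_n\deg P-K_n^2}\to0,
\end{align*}
and this bounds the uniform distance between the quantile functions of $|P(x')|^{1/n}$ and $|P(\tilde x)|^{1/n}$. The trace of the support of $P(x)-P(x')$ is at most $C\sum_i\tau(\mathbf{1}_{(e^{nK_n},\infty)}(|x_{i,n}|))$, which tends to zero. This trace bounds the uniform distance between the distribution functions of $|P(x)|$ and $|P(x')|$. The first assertion follows. Applied to $R$-diagonal variables, it also shows that $P^\vee$ does not depend on the realization.

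If $\mu\in\Plog$ is not a Dirac measure, then $\Phi(\mu)$ has no atom in $(0,\infty)$ by \cite{HM13}. Subadditivity of $h$ on products and Fatou's lemma give $H_{\Phi(\mu)}(1)\le H_\mu(1)<\infty$. So (b) applies and yields the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
By \eqref{eq:maxconv} and \eqref{eq:def},
\begin{align*}
\Lambda_{P^\vee(\bnu^{\fm t})}(\theta)=t\max_{w\in\Pi}\sum_{i,j}\Lambda_{\nu_i}(\theta w_{ij}/t)=\Lambda_{P^\vee(\bnu)^{\fm t}}(\theta).
\end{align*}
Together with \eqref{eq:ueda}, this proves (1).

For (2), suppose first that the $\nu_i$ have compact support. Take $*$-free $R$-diagonal $a_{i,n}$ such that $|a_{i,n}|^{1/n}$ has law $\nu_i$. Theorem \ref{thm:main} gives
\begin{align*}
\Lambda_{P^\vee(\bnu)}(1)=\lim_{n\to\infty}\frac1n\ell(P(a_{1,n},\dots,a_{d,n})).
\end{align*}
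Since $\ell$ is additive on products, the identity $\Lambda_{(PQ)^\vee(\bnu)}=\Lambda_{P^\vee(\bnu)}+\Lambda_{Q^\vee(\bnu)}$ holds at $\theta=1$. Apply this to $\bnu^{\fm1/\theta}$ and use (1). We obtain the identity at every $\theta\in(0,1]$, which is (2). The general case follows by truncating the $\nu_i$ and using Lemma \ref{lem:continuity}, since quantile functions are right continuous and converge almost everywhere under weak convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:brown}}

We use two known facts about $y\in\mathcal{M}$. Brown \cite{B86} proved the Weyl inequality $H_{\rho_y}(s)\le h(y/s)$. Haagerup and Schultz \cite[Theorem 8.1]{HS09} proved that $|y^k|^{1/k}$ converges strongly to an operator with law $\rho_y$. In addition, the definition of the Brown measure and Jensen's formula give
\begin{align}\label{eq:jensen}
H_{\rho_y}(s)=\frac1{2\pi}\int_0^{2\pi}\ell(1-s^{-1}e^{i\varphi}y)\,d\varphi .
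\end{align}

\begin{proof}[Proof of Theorem \ref{thm:brown}]
The upper bound is Brown's inequality. For the lower bound we use the word realization, whose size $m$ depends only on $d$ and $\deg P$.

If $(c,A_i,b)$ and $(c',A_i',b')$ realize $P$ and $Q$, then $PQ$ is realized by
\begin{align*}
(c,\ cbc'),\qquad\begin{pmatrix}A_i&A_ibc'\\0&A_i'\end{pmatrix},\qquad\begin{pmatrix}0\\b'\end{pmatrix}.
\end{align*}
So $P^k$ has a realization of size $km$.

Let $\mu_i$ be the law of $|x_i|$. For $0<\theta\le1$, let $a^\theta$ be a $*$-free tuple of $R$-diagonal elements such that $|a_i^\theta|$ has law $\mu_i^{\fm1/\theta}$. Put $a:=a^1$. The errors in Proposition \ref{prop:K} (1) and (2) are linear in the size of the realization. Using these bounds and Lemma \ref{lem:semigroup}, first for $P^k$ and then for $P$, we find $C=C(d)$ such that
\begin{align*}
\frac1k\Lambda_{|P(a)^k|}(\theta)\ge\frac\theta k\,\ell(P(a^\theta)^k)-Cm
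=\theta\,\ell(P(a^\theta))-Cm\ge\Lambda_{|P(x)|}(\theta)-2Cm .
\end{align*}
Pass to the functions $H$ by \eqref{eq:legendre}, and let $k\to\infty$. We obtain
\begin{align}\label{eq:brownR}
H_{\rho_{P(a)}}(s)\ge h(P(x)/s)-2Cm,\qquad s>0 .
\end{align}

If $\zeta cb\ne1$, then
\begin{align*}
\ell(1-\zeta P(x))=\log|1-\zeta cb|+\ell\Big(1-\sum_i(1-\zeta bc)^{-1}A_i\otimes x_i\Big),
\end{align*}
and the same holds for $a$. By Proposition \ref{prop:universal},
\begin{align*}
\ell(1-\zeta P(x))\ge\ell(1-\zeta P(a))-C(m,d)(1+\kappa).
\end{align*}
Now \eqref{eq:jensen} and \eqref{eq:brownR} give $H_{\rho_{P(x)}}(s)\ge h(P(x)/s)-C'(m,d)(1+\kappa)$ for all $s>0$. By \eqref{eq:legendre}, this is the lower bound.
\end{proof}

\section{Examples}

We denote matrix units by $E_{vv'}=e_ve_{v'}^*$.

\subsection{Networks}

Consider a finite acyclic directed graph with distinct vertices $o,o'$ joined by at least one path. Attach a separate variable $x_f$ to each edge $f$. Let $P$ be the sum, over all paths from $o$ to $o'$, of the ordered products of the variables on the path.

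\begin{example}\label{ex:network}
We have
\begin{align*}
\Lambda_{P^\vee(\bnu)}(\theta)=\max_w\sum_f\Lambda_{\nu_f}(\theta w_f),
\end{align*}
where $w$ runs over the nonnegative unit flows from $o$ to $o'$.
\end{example}

\begin{proof}
Take $A_f=E_{vv'}$ for an edge $f$ from $v$ to $v'$, and $c=e_o^*$, $b=e_{o'}$. Regard $bc=E_{o'o}$ as a return edge of weight $1$. Diagonal matrices $g$ show that every $w\in\Pi$ satisfies the conservation law at each vertex. Conversely, let $w$ be a unit flow, and let $n_v$ be the total flow through $v$. Then $w_f\le1$, and $\Psi(g,w)=\sum_vn_v\log(\|ge_v\|\,\|e_v^*g^{-1}\|)\ge0$.
\end{proof}

Two parallel edges give $(x_1+x_2)^\vee(\nu_1,\nu_2)=\nu_1\fm\nu_2$. Two edges in series give the quantile function $q_{\nu_1}q_{\nu_2}$. In general, Example \ref{ex:network} is the variational problem for a traffic equilibrium \cite{BMW56}, with delay $-\log q_{\nu_f}$ on the edge $f$. Braess' paradox \cite{B68} therefore has a counterpart for free random variables.

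\begin{example}
Let $P=x_1x_2+x_3x_4$ and $Q=P+x_1x_5x_4$. Take $q_{\nu_1}(u)=q_{\nu_4}(u)=e^{-u}$, $\nu_2=\nu_3=\delta_{1/e}$ and $\nu_5=\delta_1$. For $P$, the optimal flow splits equally between the two paths. For $Q$, write $y_f=\theta w_f$. We must maximize $-\frac12(\theta-y_3)^2-\frac12(\theta-y_2)^2-y_2-y_3$, and the maximum is at $y_2=y_3=0$. Thus
\begin{align*}
q_{P^\vee(\bnu)}(\theta)=e^{-1-\theta/2},\qquad q_{Q^\vee(\bnu)}(\theta)=e^{-2\theta}.
\end{align*}
For $R$-diagonal variables as in Theorem \ref{thm:lln}, adding the term $x_1x_5x_4$ makes the singular values with $\theta>2/3$ exponentially smaller.
\end{example}

\subsection{Commutators and anticommutators}

\begin{example}\label{ex:commutator}
Let $P=x_1x_2+\lambda x_2x_1$ with $\lambda\ne0$. Then $q_{P^\vee(\bnu)}(\theta)=q_{\nu_1}(\theta/2)\,q_{\nu_2}(\theta/2)$.
\end{example}

\begin{proof}
Take $A_1=E_{01}+E_{23}$, $A_2=E_{13}+\lambda E_{02}$, $c=e_0^*$ and $b=e_3$. Conjugation by $\operatorname{diag}(s,1,s,1)$ multiplies $A_1$ by $s$, fixes $A_2$, and divides $bc$ by $s$. Hence $w_{11}+w_{12}=1$ on $\Pi$, and similarly $w_{21}+w_{22}=1$.

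The vector $(bc)^{\otimes2}\otimes\wedge^2A_1\otimes\wedge^2A_2$ has weight zero. So the identity is a critical point of its Hilbert--Schmidt norm along the orbit. It is a minimum, by the convexity used in Lemma \ref{lem:polytope}. Thus the point with all $w_{ij}=1/2$ lies in $\Pi$. By concavity of the $\Lambda_{\nu_i}$, it is a maximizer in \eqref{eq:def}.
\end{proof}

\section{Limit theorems for extreme values}

Let $\mathbf{p}_\beta$ be the Pareto law, given by $q_{\mathbf{p}_\beta}(u)=u^{-1/\beta}$ for $\beta>0$. It is the free extreme value distribution of type II \cite{BV06}. Let $P$ be homogeneous of degree $k\ge1$, and let $\Pi$ be the polytope of its word realization. Define
\begin{align*}
S(P):=\max_{w\in\Pi}\Big\{-\sum_{i,j}w_{ij}\log w_{ij}\Big\}.
\end{align*}

\begin{proposition}\label{prop:pareto}
We have $P^\vee(\mathbf{p}_\beta,\dots,\mathbf{p}_\beta)=D_{\exp(S(P)/\beta)}(\mathbf{p}_{\beta/k})$. More generally, if $q_\nu$ is regularly varying at $0$ with index $-1/\beta$, then
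\begin{align*}
D_{q_\nu(1/t)^{-k}}\big(P^\vee(\nu,\dots,\nu)^{\fm t}\big)\xrightarrow{w}D_{\exp(S(P)/\beta)}(\mathbf{p}_{\beta/k}),\qquad t\to\infty .
\end{align*}
\end{proposition}

\begin{proof}
Let $g$ multiply $e_v$ by $s^{|v|}$, where $|v|$ is the length of the word $v$. Conjugation by $g$ multiplies each $A_i$ by $s$ and $bc$ by $s^{-k}$. So $\sum_{i,j}w_{ij}=k$ on $\Pi$. Since $\Lambda_{\mathbf{p}_\beta}(u)=(u-u\log u)/\beta$, the right-hand side of \eqref{eq:def} equals
\begin{align*}
\frac k\beta(\theta-\theta\log\theta)+\frac\theta\beta S(P).
\end{align*}
This proves the first assertion.

The relation $\sum w_{ij}=k$ also shows that dilating all arguments of $P^\vee$ by $r$ dilates its value by $r^k$. The measure $D_{1/q_\nu(1/t)}(\nu^{\fm t})$ has quantile function $q_\nu(u/t)/q_\nu(1/t)$, which tends to $u^{-1/\beta}$. By Potter's bounds, this measure converges to $\mathbf{p}_\beta$ in $\Plog$. The second assertion follows from Theorem \ref{thm:structure} (1) and Lemma \ref{lem:continuity}.
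\end{proof}

Let $f_\alpha^+$ be the positive free stable law of index $\alpha\in(0,1)$, normalized as in \cite{U20}. It is shown there that $\Phi(f_\alpha^+)=\mathbf{p}_{\alpha/(1-\alpha)}$. Theorem \ref{thm:lln} and Proposition \ref{prop:pareto} give the following limit theorem.

\begin{corollary}
Let $P\ne0$ be homogeneous of degree $k\ge1$. Let $x_{1,n},\dots,x_{d,n}$ be free positive operators with law $(f_\alpha^+)^{\boxtimes n}$, and put $\beta:=\alpha/(1-\alpha)$. Then the law of $e^{-S(P)/\beta}|P(x_{1,n},\dots,x_{d,n})|^{1/n}$ converges weakly to the free extreme value distribution $\mathbf{p}_{\beta/k}$.
\end{corollary}

By Examples \ref{ex:network} and \ref{ex:commutator}, we have $S(x_1+\dots+x_d)=\log d$, $S(x_1\cdots x_d)=0$ and $S(x_1x_2\pm x_2x_1)=\log4$.

\end{document}
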